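\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\LARGE \bf Robustness Thresholds for Random Interdependent Networks with Arbitrary Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $r$-robustness of networks in which $k\ge2$ arbitrary graphs of equal size (the layers) are joined by independent random edges of a common probability. For every fixed $r$, we give an explicit quantity $g_r$, defined by the layers alone, that locates the transition. If $d$ is the mean inter-layer degree, the network is asymptotically almost surely $r$-robust when $d-g_r\to\infty$, and is not when $g_r-d\to\infty$. This extends a threshold previously known for empty layers. We then allow $r$ to grow and the edges to have unequal probabilities $ta_{uv}$, where the weights $a_{uv}$ have isoperimetric constant at least one and are polynomially small in the number of nodes. In the range $t\ge(1+\epsilon)r$, a first-moment condition locates the transition with the same precision. Finally, when $t$ also exceeds a large constant, we show that robustness is asymptotically almost surely equivalent to a contagion condition on subsets of single layers, simultaneously for all such $r$ and $t$.
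\end{abstract}

\section{Introduction}\label{sec:intro}
Many large systems are formed by linking networks that already have a structure of their own. A basic design question is how many links are needed before the combined system can tolerate misbehaving nodes. For consensus dynamics, the relevant graph property is {\it $r$-robustness}: in a $(2F+1)$-robust network, a local filtering rule reaches agreement despite $F$ adversaries in every neighborhood \cite{LeBlanc}. The property is much stronger than $r$-connectivity, and deciding it is coNP-complete for each $r\ge2$ \cite{ZFS}.

Moradi Shahrivar, Pirani and Sundaram \cite{MPS,MPSj} considered $k$ layers of $n$ nodes each, with every inter-layer edge present independently with probability $p$. For fixed $k$ and $r$ and {\it empty} layers, they proved that the mean inter-layer degree $d=(k-1)np$ has the sharp threshold
\begin{equation}\label{eq:old}
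\ln n+(r-1)\ln\ln n
\end{equation}
for $r$-robustness. By monotonicity, this gives a sufficient condition for all other layers. They proposed the effect of the layers, and other distributions of the inter-layer edges, as topics for further study. Sharp robustness thresholds are also known for Erd\H{o}s--R\'enyi graphs \cite{ZFS} and random intersection graphs \cite{ZYG}. In each of these cases the threshold is the one for minimum degree $r$. For random $K$-out graphs a sufficient condition is known \cite{SEY}. We are not aware of an earlier robustness threshold that accounts for arbitrary layers.

In this paper we determine the transition for every fixed $r$ and {\it every} choice of layers. Let $\nu_{s,b}$ count the connected subsets of the layers that have $s$ nodes and $b$ outgoing intra-layer edges, with fewer than $r$ of these edges at each node. We show that \eqref{eq:old} is to be replaced by
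\begin{equation}\label{eq:g}
g_r=\max_{(s,b):\,\nu_{s,b}\ge1}\left\{\frac{\ln\nu_{s,b}}{s}+\Big(r-1-\frac bs\Big)\ln\Big(1+\frac{\ln\nu_{s,b}}{s}\Big)\right\}.
\end{equation}
The probability of $r$-robustness tends to one if $d-g_r\to\infty$, and to zero if $g_r-d\to\infty$. For empty layers, $g_r$ equals \eqref{eq:old} up to a constant. In general it is not the minimum-degree threshold. For example, a fixed number of square toroidal grids have minimum degree $4$ before any links are added, yet $3$-robustness has the threshold $\frac14\ln n$ and $4$-robustness has the threshold $\frac12\ln n$.

We obtain this from a more general theorem, in which $r$ may grow, the layers may have any number and sizes, and a pair $uv$ is added with probability $ta_{uv}$. The weights must have isoperimetric constant at least one and be polynomially small, and the theorem applies in the range $t\ge(1+\epsilon)r$. The factor $1+\epsilon$ cannot be replaced by a constant below one. When $t$ also exceeds a large constant, we give a criterion for robustness that is asymptotically almost surely exact throughout the process of adding edges. It can be tested in polynomial time if no layer holds more than half of the nodes.

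Our model is a randomly perturbed graph in the sense of Bohman, Frieze and Martin \cite{BFM}. Expansion and connectivity of such graphs with sparse base graphs were studied in \cite{KRS,AHK}, through bounds valid for whole classes of base graphs. We take two ideas from Krivelevich, Reichman and Samotij \cite{KRS}: counting connected sets by their boundary, and splitting a set into its components in the base graph. To obtain matching bounds for each individual base graph, we show that overlaps among the relevant sets of size $s$ cost only a factor $3^s$ in a second-moment calculation, whatever the value of $r$. A bounded change in $t$ makes up for this factor.

\section{Graph Definitions and Background}\label{sec:defs}
Graphs are simple and undirected. Let $F$ be a graph on a set $V$ of $N$ nodes. For $S\subseteq V$, we write $F[S]$ for the induced subgraph, $F-S$ for $F[V\setminus S]$, and $\partial_FS$ for the set of edges with exactly one end in $S$. We call $S$ {\it connected} if $F[S]$ is connected. The following is a weighted form of the counting bound in \cite[Proposition 7]{KRS}. Its proof is the classical percolation argument for counting lattice animals \cite{Kesten}.

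\begin{lem}\label{lem:count}
For every graph $F$, node $v$ and $\eta\in(0,1)$,
\[
\sum_{S\ni v,\ S\text{ connected}}\eta^{|S|}(1-\eta)^{|\partial_FS|}\le1 .
\]
\end{lem}
\begin{IEEEproof}
Retain each node independently with probability $\eta$. At most $|\partial_FS|$ nodes outside $S$ are adjacent to $S$. Hence the term for $S$ is at most the probability that $S$ is the retained component containing $v$. These events are disjoint.
\end{IEEEproof}

We also use the Chernoff bound \cite[Section 2.1]{JLR}: if $X$ is a sum of independent Bernoulli variables, $\E X=m>0$ and $y\le m$, then
\begin{equation}\label{eq:chernoff}
\Prob(X\le y)\le e^{-(m-y)^2/(2m)}.
\end{equation}

\subsection{Robustness and Contagion}
Throughout, $r$ is a positive integer.

\begin{definition}
A nonempty set $S$ is {\it closed} if each of its nodes has fewer than $r$ neighbors outside $S$. A graph is {\it $r$-robust} if it has no two disjoint closed sets. An {\it obstruction} is a connected closed set with at most $N/2$ nodes.
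\end{definition}

This is the definition of robustness in \cite{LeBlanc}, where a nonempty set that is not closed is called $r$-reachable. Every component of a closed set is closed, and a closed set stays closed when edges are deleted.

Infect a set $S$, and then repeatedly infect any node with at least $r$ infected neighbors. We call $S$ {\it contagious} if every node is eventually infected. The next lemma restates the known link between reachability and contagion (see \cite{ZFS}).

\begin{lem}\label{lem:det}
A graph is $r$-robust if and only if all of its obstructions are contagious.
\end{lem}
\begin{IEEEproof}
If $S$ is not contagious, the nodes that are never infected form a closed set disjoint from $S$. Conversely, a closed set disjoint from $S$ is never infected, since none of its nodes can be the first. Thus a non-contagious obstruction yields two disjoint closed sets. Given two disjoint closed sets, any component of the smaller one is a non-contagious obstruction.
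\end{IEEEproof}

\section{Random Interdependent Networks with Given Layers}\label{sec:model}
We first describe the general model, and then recover that of \cite{MPS}. Fix $\epsilon\in(0,1)$.

\begin{definition}\label{def:model}
Let $H$ be any graph on $V$, where $|V|=N$. Give each unordered pair $uv$ of distinct nodes a weight $a_{uv}\ge0$, and assume that
\begin{align}
\sum_{u\in S,\,v\notin S}a_{uv}&\ge|S|\quad\text{whenever }|S|\le N/2,\tag{A1}\\
a_*:=\max_{uv}a_{uv}&\le N^{-\epsilon}.\tag{A2}
\end{align}
Let the variables $\xi_{uv}$ be independent and uniform on $[0,1)$. For $0\le t\le1/a_*$, the network $G(t)$ consists of $H$ and all pairs with $\xi_{uv}<ta_{uv}$. Its edges outside $H$ are called {\it added}.
\end{definition}

Condition (A1) fixes the scale of the {\it time} $t$, and (A2) says that no single pair carries much weight. All times below lie in $[0,1/a_*]$. The network is {\it interdependent} if $H$ is a disjoint union of layers $G_i=(V_i,E_i)$ and the weights vanish inside each layer. Taking $a_{uv}=2/N$ for all pairs instead gives the union of $H$ with an Erd\H{o}s--R\'enyi graph.

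\begin{definition}
An interdependent network has {\it Bernoulli interconnections} if it has $k\ge2$ layers of $n$ nodes each, and every inter-layer pair is present independently with the same probability $p$. We put $N=kn$, $M=(k-1)n$ and $d=Mp$.
\end{definition}

This is the case $a_{uv}=2/M$ on inter-layer pairs, with $t=d/2$. Indeed, suppose that $S$ has $s\le N/2$ nodes, of which $s_i$ lie in $V_i$. The number of inter-layer pairs leaving $S$ is
\[
Ms-s^2+\sum_is_i^2\ge Ms(1-s/N)\ge Ms/2,
\]
which gives (A1). Condition (A2) holds for large $N$ because $a_*\le4/N$.

A property holds {\it asymptotically almost surely} (a.a.s.) if its probability tends to one as $N\to\infty$. The graph $H$ and the weights may depend arbitrarily on $N$. Our estimates are uniform in them, so random layers that are independent of the added edges are covered by conditioning.

\begin{definition}
An {\it enclave} is an obstruction of $H$. It {\it survives} at time $t$ if it is closed in $G(t)$.
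\end{definition}

In an interdependent network, each enclave lies in a single layer. With Bernoulli interconnections, $\nu_{s,b}$ in \eqref{eq:g} is the number of enclaves $S$ with $|S|=s$ and $|\partial_HS|=b$.

For a node $v$ of an enclave $S$, let $h_v$ and $X_v$ be the numbers of edges of $H$ and of added edges, respectively, from $v$ to $V\setminus S$. The $X_v$ are independent, so $S$ survives with probability
\begin{equation}\label{eq:w}
w_t(S)=\prod_{v\in S}\Prob(X_v\le r-1-h_v).
\end{equation}
Let $\mu_s(t)$ be the sum of $w_t(S)$ over enclaves of size $s$, and let $\mu(t)=\sum_s\mu_s(t)$. These functions are continuous and nonincreasing. Define
\[
t_r=\min\{t:\mu(t)\le1\},
\]
with $t_r=1/a_*$ if there is no such time.

\section{Robustness Thresholds for Arbitrary Layers}\label{sec:threshold}
Our main result for the model of \cite{MPS} is the following.

\begin{thm}\label{thm:main}
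Fix $r\ge1$. Consider an interdependent network with arbitrary layers and Bernoulli interconnections, and define $g_r$ by \eqref{eq:g}.
\begin{enumerate}
\item If $(k-1)np-g_r\to\infty$, the network is a.a.s.\ $r$-robust.
\item If $g_r-(k-1)np\to\infty$, the network is a.a.s.\ not $r$-robust.
\end{enumerate}
\end{thm}

Thus $g_r/((k-1)n)$ is a sharp threshold in the sense of \cite{MPS} whenever $g_r\to\infty$. If $g_r$ is bounded, any diverging mean inter-layer degree suffices. We deduce Theorem~\ref{thm:main} from a statement about the general model.

\begin{thm}\label{thm:general}
Assume (A1) and (A2), and let $r=r(N)$ and $t=t(N)$.
\begin{enumerate}
\item If $t\ge(1+\epsilon)r$ and $t-t_r\to\infty$, then $G(t)$ is a.a.s.\ $r$-robust.
\item If $t_r\ge(1+\epsilon)r$ and $t_r-t\to\infty$, then a.a.s.\ two disjoint enclaves survive at time $t$, so $G(t)$ is not $r$-robust.
\end{enumerate}
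\end{thm}

The proof uses the parameters
\[
\kappa=\frac{\epsilon^2}{50},\qquad \eta=1-e^{-\kappa/2},\qquad q=q(t)=e^{-\kappa t/4},
\]
\[
\ell=\Big\lfloor\frac{\epsilon}{11}\ln N\Big\rfloor,\qquad t^*=\frac{16}{\kappa}\ln N,\qquad \theta=\ell^2t^*a_*\le N^{-\epsilon+o(1)}.
\]
Choose a constant $C_0=C_0(\epsilon)\ge6/\epsilon$ such that every $t\ge C_0$ satisfies
\begin{equation}\label{eq:C0}
e^{-\kappa(t-1)/2}\le\eta q,\qquad q\le e^{-44/\epsilon},\qquad tq\le\tfrac13,
\end{equation}
and set
\[
\tau_r=\max\{(1+\epsilon/2)r,\ C_0\}.
\]
In the next four lemmas, $N$ is sufficiently large in terms of $\epsilon$ only. In particular, $\ell\ge1$, $\theta\le1/10$ and $t^*\le1/a_*$. The first lemma rules out large obstructions.

\begin{lem}\label{lem:large}
If $t\ge\tau_r$, the expected number of obstructions of $G(t)$ with more than $\ell$ nodes is at most $2N^{-3}$. If also $t\ge t^*$, the expected number of all obstructions is at most $2N^{-3}$.
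\end{lem}

The second shows that survival probabilities decay at a rate proportional to the size of the enclave.

\begin{lem}\label{lem:decay}
If $\tau_r\le t\le t'$, then $w_{t'}(S)\le e^{-\epsilon(t'-t)|S|/3}\,w_t(S)$ for every enclave $S$.
\end{lem}

The last two show that $\mu$ controls the obstructions from both sides.

\begin{lem}\label{lem:mixed}
Suppose that $\tau_r\le t\le t^*$ and $\theta\mu(t)\le1/2$. The probability that $G(t)$ has an obstruction of size at most $\ell$ that is not an enclave is at most $4\theta\mu(t)^2$.
\end{lem}

\begin{lem}\label{lem:second}
Suppose that $\tau_r\le t\le t^*$, $s\le\ell$ and $\mu_s(t)>0$. Two disjoint enclaves survive at time $t$ with probability at least $1-8\cdot3^s/\mu_s(t)-12\theta$.
\end{lem}

These lemmas are proved in Appendices \ref{app:large}--\ref{app:second}.

\begin{IEEEproof}[Proof of Theorem \ref{thm:general}]
For the first part, let $t'=\max\{t_r,\tau_r\}$. We have $t\to\infty$ and $t-(1+\epsilon/2)r\ge\epsilon t/4$, so $t-t'\to\infty$. Since $\mu(t')\le1$, Lemma~\ref{lem:decay} gives $\mu(t)\to0$. If $t\ge t^*$, Lemma~\ref{lem:large} bounds the probability of an obstruction by $2N^{-3}$. Otherwise, Lemmas \ref{lem:large} and \ref{lem:mixed} bound it by
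\[
2N^{-3}+\mu(t)+4\theta\mu(t)^2=o(1).
\]
A graph without obstructions is $r$-robust by Lemma~\ref{lem:det}.

For the second part, let $x=\min\{t_r-t,\epsilon t_r/4\}$ and $t'=t_r-x$. Then $x\to\infty$ and $t'\ge t$. Since $t'\to\infty$ and $(1-\epsilon/4)(1+\epsilon)\ge1+\epsilon/2$, we also have $t'\ge\tau_r$ for large $N$. By continuity, $\mu(t_r)\ge1$. A surviving enclave is an obstruction, so Lemma~\ref{lem:large} implies that $t_r<t^*$ and $\sum_{s\le\ell}\mu_s(t_r)\ge1/2$. As $\sum_{s\ge1}3^{-s}=1/2$, some $s\le\ell$ has $\mu_s(t_r)\ge3^{-s}$. Lemma~\ref{lem:decay} then gives
\[
\frac{3^s}{\mu_s(t')}\le\big(9e^{-\epsilon x/3}\big)^s\to0 .
\]
By Lemma~\ref{lem:second}, a.a.s.\ two disjoint enclaves survive at time $t'$, and hence at time $t$.
\end{IEEEproof}

It remains to evaluate $t_r$. The following lemma is proved in Appendix~\ref{app:formula}.

\begin{lem}\label{lem:formula}
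With Bernoulli interconnections, fixed $r$ and large $N$, the difference $|2t_r-g_r|$ is bounded by a constant depending only on $r$.
\end{lem}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Recall that $t=(k-1)np/2$. By Lemma~\ref{lem:formula}, the two hypotheses say that $t-t_r\to\infty$ and $t_r-t\to\infty$, respectively. In the first case $t\to\infty$, and in the second $t_r\to\infty$. Since $r$ is fixed, Theorem~\ref{thm:general} applies in both.
\end{IEEEproof}

\subsection{Thresholds for Particular Layers}
For empty layers, the only nonzero count is $\nu_{1,0}=kn$, and we recover the threshold \eqref{eq:old}. The next corollary gives the best possible bound in terms of the minimum degree of the layers, and evaluates the formula for grids.

\begin{corollary}\label{cor:examples}
Fix $k\ge2$, $r\ge1$, $\delta\ge0$ and $D\ge1$, and consider Bernoulli interconnections.
\begin{enumerate}
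\item If all layers have minimum degree at least $\delta$, then
\[
g_r\le\begin{cases}\ln n+(r-1-\delta)\ln\ln n+O(1),&\delta\le r-1,\\[2pt]
(\ln n)/(\delta-r+2)+O(1),&\delta\ge r-1.\end{cases}
\]
Equality holds when the layers are disjoint unions of cliques on $\delta+1$ nodes.
\item If each layer is the nearest-neighbor torus $\mathbb{Z}_m^D$, with $n=m^D$, then $g_r=O(1)$ for $r\le D$, and
\[
g_r=\frac{\ln n}{2^{2D+1-r}}+O(1)\qquad\text{for }D<r\le2D+1.
\]
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
An enclave has $b\le(r-1)s$, so Lemma~\ref{lem:count} with $\eta=1/2$ gives $\nu_{s,b}\le N2^{rs}$. For fixed $s$, the term of $(s,b)$ in \eqref{eq:g} is therefore at most
\begin{equation}\label{eq:term}
\frac{\ln n}{s}+\Big(r-1-\frac bs\Big)\ln\ln n+O(1),
\end{equation}
with equality if $\nu_{s,b}=\Omega(n)$. All larger sizes have terms at most $(\ln n)/(s+1)+O(\ln\ln n)$. It thus suffices to examine the smallest possible size. The same count shows that $g_r=O(1)$ if every enclave has at least $\ln n$ nodes.

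In the first part, if $\delta\le r-1$, use \eqref{eq:term} with $s=1$ and $b\ge\delta$. If $\delta\ge r-1$, note that each node of a set of size $s$ has at least $\delta-s+1$ outside neighbors. Hence an enclave has $s\ge\delta-r+2$, and equality forces $b=(r-1)s$. In both cases, the cliques contain $\Omega(n)$ enclaves with the extremal parameters.

In the second part, put $j=2D+1-r$. A subset of a layer is closed exactly when it induces minimum degree at least $j$. A set with fewer than $m$ nodes misses a value in every coordinate, so it induces the same graph as a finite subset of $\mathbb{Z}^D$. The lexicographically last node of such a subset has at most $D$ neighbors in it. Thus for $r\le D$ every enclave has at least $m$ nodes, and $g_r=O(1)$.

Now let $0\le j\le D$. We claim that a finite nonempty subset of $\mathbb{Z}^D$ with minimum degree at least $j$ has at least $2^j$ nodes, and is $j$-regular if it has exactly $2^j$. This is clear for $j=0$. For $j\ge1$, choose a coordinate that is not constant on the set. The two extreme slices in that coordinate have minimum degree at least $j-1$, so by induction each has at least $2^{j-1}$ nodes. In the case of equality, they make up the whole set and are $(j-1)$-regular, which proves the claim. The translates of a $j$-dimensional unit cube give $\Omega(n)$ enclaves of size $2^j$. Apply \eqref{eq:term} with $s=2^j$ and $b=(r-1)s$.
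\end{IEEEproof}

\subsection{The Range of the Robustness Parameter}
The first part of Theorem~\ref{thm:general} becomes false if $1+\epsilon$ is replaced by $1-\gamma$, for any fixed $\gamma\in(0,1/4)$. Take two empty layers of even size $n$, Bernoulli interconnections, and $r=\lceil\ln^2n\rceil$. At time $2r/3$ the mean degree is $4r/3$, so \eqref{eq:chernoff} gives $t_r\le2r/3$ for large $n$. Hence $t=(1-\gamma)r$ satisfies $t-t_r\to\infty$. Now fix a bisection that halves each layer. The number of neighbors of a node across it is binomial with mean $t$. By the upper-tail Chernoff bound, a.a.s.\ all of these numbers are below $r$, and then both sides are closed.

\section{The Onset of Robustness}\label{sec:onset}
Theorem~\ref{thm:general} leaves a window of bounded width around $t_r$. We now give a criterion that is also valid inside this window. By Lemma~\ref{lem:det}, robustness depends on all obstructions of $G(t)$, including those that span several layers. The next theorem shows that only the enclaves need to be examined.

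\begin{thm}\label{thm:exact}
Assume (A1) and (A2). A.a.s., simultaneously for all $r\ge1$ and all $t\ge\tau_r$, the network $G(t)$ is $r$-robust if and only if every enclave surviving at time $t$ is contagious in $G(t)$.

If the network is interdependent and no layer has more than $N/2$ nodes, then a.a.s.\ this condition can be tested in polynomial time for all such $r$ and $t$, given the partition into layers.
\end{thm}

\begin{IEEEproof}
The condition is necessary by Lemma~\ref{lem:det}. For sufficiency we use the two-stage exposure familiar from hitting-time results \cite{BT}.

Applying (A1) to one node gives $1/a_*\le N$, so only $r\le N$ is relevant. By Lemma~\ref{lem:large} and a union bound, a.a.s.\ for every $r$ there is no obstruction at time $\max\{\tau_r,t^*\}$. There is then no closed set of size at most $N/2$ at that time or later, and the network is $r$-robust. This leaves the $O(\ln N)$ values of $r$ with $\tau_r<t^*$, and the times in $[\tau_r,t^*]$. For each such $r$, we show that the equivalence fails with probability at most $N^{-\epsilon/10+o(1)}$, uniformly in $r$.

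Let $t_0$ be the first time in $[\tau_r,t^*]$ with $\mu(t_0)\le N^{\epsilon/5}$. It exists by Lemma~\ref{lem:large}. If $t_0>\tau_r$, then $\mu(t_0)=N^{\epsilon/5}$, and the same lemma yields an $s\le\ell$ with $\mu_s(t_0)\ge N^{\epsilon/5}/(2\ell)$. Since $3^\ell\le N^{\epsilon/10}$, Lemma~\ref{lem:second} gives two disjoint enclaves surviving at time $t_0$, except with probability $N^{-\epsilon/10+o(1)}$. At all earlier times they survive and are not contagious, so the equivalence holds there.

For later times, let $U$ be the union of the enclaves of size at most $\ell$ that survive at time $t_0$. Consider the following events.
\begin{itemize}
\item Every obstruction of $G(t_0)$ is an enclave of size at most $\ell$. By Lemmas \ref{lem:large} and \ref{lem:mixed}, this fails with probability at most $N^{-3\epsilon/5+o(1)}$.
\item $|U|\le N^{2\epsilon/5}$. Since $\E|U|\le\ell N^{\epsilon/5}$, this fails with probability at most $\ell N^{-\epsilon/5}$.
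\item No edge inside $U$ appears during $(t_0,t^*]$. Given $G(t_0)$, an absent pair appears by time $t^*$ with probability at most $t^*a_*\le\theta$. On the previous event, this one therefore fails with probability at most $N^{4\epsilon/5}\theta\le N^{-\epsilon/5+o(1)}$.
\end{itemize}
Assume all three, and let $S$ be an obstruction of $G(t)$ with $t_0\le t\le t^*$. Then $S$ is closed in $G(t_0)$, and its components there are obstructions. Hence $S\subseteq U$. It follows that $G(t)[S]=G(t_0)[S]$, so $S$ is an obstruction of $G(t_0)$, and thus an enclave. Lemma~\ref{lem:det} now gives the equivalence.

To test the condition, start from $U_i=V_i$ and repeatedly delete from $U_i$ any node with at least $r$ neighbors outside $U_i$. No node of a closed subset of $V_i$ is ever deleted, and the final set is closed or empty. So the components of each final $U_i$ are surviving enclaves, and every surviving enclave lies in one of them. These components also survive at time $\tau_r$. By Lemma~\ref{lem:large} and a union bound over $r$, they a.a.s.\ all have at most $\ell$ nodes. They then have at most $N2^\ell\le N^2$ subsets in total, and each subset can be checked directly.
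\end{IEEEproof}

With empty layers, the surviving enclaves are the nodes of degree below $r$, and none is contagious. For fixed $k$ and $r$, the random $k$-partite process therefore a.a.s.\ becomes $r$-robust with the edge that raises its minimum degree to $r$.

When enclaves of one size dominate, we can also estimate the probability of robustness inside the window.

\begin{corollary}\label{cor:poisson}
Assume (A1) and (A2), $t\ge(1+\epsilon)r$ and $t\to\infty$. Suppose that for some fixed $s$, both $\mu(t)$ and $\mu_s(t)$ tend to $\lambda\in(0,\infty)$. Then
\[
e^{-\lambda}-o(1)\le\Prob\big(G(t)\text{ is $r$-robust}\big)\le(1+\lambda)e^{-\lambda}+o(1).
\]
If $s<r$ or $r=1$, the probability tends to $e^{-\lambda}$.
\end{corollary}

The proof is in Appendix~\ref{app:second}. For empty layers and $d=\ln n+(r-1)\ln\ln n+x$, with $k$, $r$ and $x$ fixed, the limit is $\exp(-ke^{-x}/(r-1)!)$. In particular, the diverging margins in Theorem~\ref{thm:main} cannot in general be replaced by constants.

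\section{Summary and Future Work}\label{sec:conc}
For fixed $r$ and Bernoulli interconnections, we located the transition to $r$-robustness for arbitrary layers, within a bounded window in the mean inter-layer degree. It is governed by the connected closed subsets of the layers. Under (A1) and (A2), the same sets govern the transition for unequal edge probabilities and growing $r$, provided that $t\ge(1+\epsilon)r$.

Two ranges remain open. When $g_r$ is bounded, our results do not locate the transition among bounded or vanishing values of $d$. When $r$ grows and $t<(1+\epsilon)r$, closed sets that cut through several layers can matter, and we do not know a general formula. It would also be of interest to treat dependent inter-layer edges.

\appendices
\section{Proof of Lemma \ref{lem:large}}\label{app:large}
We record two facts that are also used in later appendices. First, \eqref{eq:chernoff} and $\epsilon/(4+\epsilon)\ge\epsilon/5$ give
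\begin{equation}\label{eq:tail}
\Prob(X\le y)\le e^{-\kappa\E X}\qquad\text{if }\E X\ge(1+\epsilon/4)y .
\end{equation}
Second, the pairs are present in $G(t)$ independently, each with probability at least $ta_{uv}$; the edges of $H$ have probability one. By (A1),
\begin{equation}\label{eq:mean}
m_t(S):=\E|\partial_{G(t)}S|\ge t|S|\qquad\text{if }|S|\le N/2.
\end{equation}

\begin{IEEEproof}
Let $|S|=s\le N/2$. If $S$ is closed, then $|\partial_{G(t)}S|\le rs$. By \eqref{eq:tail}, \eqref{eq:mean}, \eqref{eq:C0} and Jensen's inequality,
\[
\Prob(S\text{ is closed})\le e^{-\kappa m_t(S)}\le e^{-\kappa ts/2}(1-\eta)^{m_t(S)}\le(\eta q)^s\,\E(1-\eta)^{|\partial_{G(t)}S|}.
\]
Whether $S$ is connected depends only on the pairs inside $S$, and so is independent of its boundary. For each node $v$, the expected number of obstructions of size $s$ containing $v$ is therefore at most
\[
q^s\,\E\Bigg[\sum_{S\ni v,\ S\text{ connected in }G(t)}\eta^{|S|}(1-\eta)^{|\partial_{G(t)}S|}\Bigg]\le q^s,
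\]
by Lemma~\ref{lem:count}. By \eqref{eq:C0}, $q\le1/2$ and $q^{\ell+1}\le N^{-4}$. Summing over $v$ and $s>\ell$ proves the first claim. If $t\ge t^*$, then $q\le N^{-4}$, and we may sum over all $s\ge1$.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:decay}}\label{app:decay}
\begin{IEEEproof}
Let $X=\sum_iI_i$, where the $I_i$ are independent Bernoulli variables with means $ta_i$. For an integer $j\ge0$, put $\phi(t)=\Prob(X\le j)$. Differentiation gives
\[
-t\phi'(t)=\sum_ita_i\Prob(X-I_i=j)=(j+1)\Prob(X=j+1).
\]
Consequently,
\[
(\E X)\phi(t)\le\sum_ita_i\Prob(X-I_i\le j)=\E\big[X\mathbf{1}_{\{X\le j+1\}}\big]\le j\phi(t)-t\phi'(t).
\]
Thus $t\phi'(t)\le-(\E X-j)\phi(t)$. Apply this to every factor in \eqref{eq:w}. By \eqref{eq:mean},
\[
\sum_{v\in S}\big(\E X_v-(r-1-h_v)\big)=m_t(S)-(r-1)|S|\ge(t-r)|S|.
\]
For $t\ge\tau_r$, the product rule now yields
\[
\frac{\partial}{\partial t}w_t(S)\le-\Big(1-\frac rt\Big)|S|\,w_t(S)\le-\frac\epsilon3|S|\,w_t(S).
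\]
Hence $e^{\epsilon t|S|/3}w_t(S)$ is nonincreasing in this range.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:mixed}}\label{app:mixed}
\begin{IEEEproof}
An obstruction $S$ of $G(t)$ is closed in $H$. If it is not an enclave, then $H[S]$ has components $S_1,\dots,S_j$ with $j\ge2$, and each of them is an enclave. Fix a set $S$ of this form with $|S|\le\ell$.

A node $v\in S_i$ has no neighbor in $S\setminus S_i$ in the graph $H$. It has none in $G(t)$ with probability at least $1-\ell t^*a_*=1-\theta/\ell$, independently of its edges leaving $S$. Therefore
\[
\Prob(v\text{ has fewer than $r$ neighbors outside }S_i)\ge\Big(1-\frac\theta\ell\Big)\Prob(v\text{ has fewer than $r$ neighbors outside }S).
\]
Multiplying over $v\in S$ and using $(1-\theta/\ell)^\ell\ge1-\theta\ge1/2$, we obtain
\[
\Prob(S\text{ is closed})\le2\prod_{i=1}^jw_t(S_i).
\]
For $S$ to be connected, at least $j-1$ edges must be added inside it. This has probability at most $(\ell^2t^*a_*)^{j-1}=\theta^{j-1}$, and is independent of whether $S$ is closed. Summing over all choices of the enclaves $S_i$ bounds the required probability by
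\[
\sum_{j\ge2}2\theta^{j-1}\mu(t)^j\le4\theta\mu(t)^2 .
\]
\end{IEEEproof}

\section{Proofs of Lemma \ref{lem:second} and Corollary \ref{cor:poisson}}\label{app:second}
\begin{IEEEproof}[Proof of Lemma \ref{lem:second}]
Let $Y$ count the surviving enclaves of size $s$, so that $\E Y=\mu_s=\mu_s(t)$. Let $W$ count the ordered pairs $(S,S')$ of such enclaves that intersect, including those with $S=S'$.

We first bound $\E W$. Fix an enclave $S$ of size $s$. Let $S'$ be an enclave of size $s$ that meets $S$, and put $J=S'\setminus S$. Let $Z_J$ be the number of edges of $G(t)$ between $J$ and $V\setminus(S\cup J)$. This variable is independent of the survival of $S$, and the survival of $S'$ implies $Z_J\le r|J|$. We have $\E Z_J\ge|\partial_{H-S}J|$. By (A1), we also have
\[
\E Z_J\ge t|J|-|J|\,s\,ta_*\ge(t-1)|J|\ge(1+\epsilon/4)r|J|.
\]
The last step holds because $t-(1+\epsilon/4)r\ge\epsilon t/6\ge1$ for $t\ge\tau_r$. Apply \eqref{eq:tail}, bounding one half of $\E Z_J$ using $(t-1)|J|$ and the other half using $|\partial_{H-S}J|$. With \eqref{eq:C0}, this gives
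\begin{equation}\label{eq:overlap}
\Prob(S\text{ and }S'\text{ survive})\le w_t(S)f(J),\qquad f(J):=(\eta q)^{|J|}(1-\eta)^{|\partial_{H-S}J|}.
\end{equation}
This also holds for $J=\emptyset$, where $f(J)=1$.

Let $B$ be the set of nodes outside $S$ that are adjacent to $S$ in $H$. Since $S$ is closed in $H$, we have $|B|\le rs$. Since $S'$ is connected in $H$ and meets $S$, every component of $H[J]$ contains a node of $B$. The function $f$ is multiplicative over these components. Assigning each component to its first node of $B$ in a fixed ordering, we can bound the sum over all possible $J$ by
\begin{equation}\label{eq:sumJ}
\sum_Jf(J)\le\prod_{u\in B}\Bigg(1+\sum_{K\ni u,\ K\text{ connected in }H-S}f(K)\Bigg)\le(1+q)^{rs}\le e^{tqs}.
\end{equation}
Here we applied Lemma~\ref{lem:count} to $H-S$. The set $S'$ is determined by $J$ and $S'\cap S$, and there are at most $2^s$ choices for the latter. As $tq\le1/3$,
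\[
\E W\le(2e^{1/3})^s\mu_s\le3^s\mu_s .
\]

Next let $S$ and $S'$ be disjoint enclaves of size $s$. Let $Q$ be the event that no edge is added between them, so that $\Prob(Q)\ge1-\theta$. Let $A$ be the event that $S$ is closed after the added edges between $S$ and $S'$ are deleted, and define $A'$ likewise for $S'$. The events $A$, $A'$ and $Q$ depend on disjoint sets of pairs. The survival of $S$ implies $A$ and is implied by $A\cap Q$, and similarly for $S'$. Hence
\[
\Prob(S\text{ and }S'\text{ survive})\le\Prob(A)\Prob(A')\le\frac{w_t(S)w_t(S')}{(1-\theta)^2}\le(1+3\theta)w_t(S)w_t(S').
\]
It follows that
\begin{equation}\label{eq:var}
\operatorname{Var}Y\le\E W+3\theta\mu_s^2 .
\end{equation}

If no two surviving enclaves are disjoint, then $W=Y^2$. In that case $Y\le\mu_s/2$ or $W\ge\mu_s^2/4$. By the inequalities of Chebyshev and Markov, this has probability at most
\[
\frac{4\operatorname{Var}Y+4\E W}{\mu_s^2}\le\frac{8\cdot3^s}{\mu_s}+12\theta .
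\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:poisson}]
For large $N$ we have $t\ge\tau_r$, and $t<t^*$ by Lemma~\ref{lem:large}. Keep the notation above. Distinct enclaves of the same size have $J\ne\emptyset$. Since $tq\to0$, \eqref{eq:overlap} and \eqref{eq:sumJ} give
\[
\E(W-Y)\le2^s(e^{tqs}-1)\mu_s=o(1).
\]
Thus the surviving enclaves of size $s$ are a.a.s.\ pairwise disjoint, and \eqref{eq:var} gives $\operatorname{Var}Y\le\E Y+o(1)$.

We use the following form of the Stein--Chen bound \cite[Section 6.2]{JLR}. Suppose that $Y$ is a sum of indicators with means $\pi_i$, all of which are increasing functions of the same independent variables. Then its total variation distance from the Poisson law with mean $\E Y$ is at most $\operatorname{Var}Y/\E Y-1+2\max_i\pi_i$. Survival is increasing in the $\xi_{uv}$, and $w_t(S)\le e^{-\kappa t}\to0$ by \eqref{eq:tail} and \eqref{eq:mean}. Hence $Y$ converges to the Poisson law with mean $\lambda$.

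By Lemmas \ref{lem:large} and \ref{lem:mixed}, and since $\mu-\mu_s\to0$, a.a.s.\ every obstruction is counted by $Y$. Outside an event of vanishing probability, the network is therefore $r$-robust when $Y=0$ and not $r$-robust when $Y\ge2$. If $s<r$ or $r=1$, a surviving enclave of size $s$ infects no further node, so the network also fails to be $r$-robust when $Y=1$.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:formula}}\label{app:formula}
\begin{IEEEproof}
Every component of a layer is an enclave, so the maximum in \eqref{eq:g} is over a nonempty set. For a pair with $\nu_{s,b}\ge1$, write
\[
L=\frac{\ln\nu_{s,b}}s,\qquad\beta=r-1-\frac bs\in[0,r-1],\qquad g_{s,b}=L+\beta\ln(1+L).
\]
Then $0\le L\le g_{s,b}\le rL\le r\ln N$. Let $\mu_{s,b}(d)$ be the expected number of surviving enclaves with parameters $(s,b)$ when the mean inter-layer degree is $d$.

An enclave lies in one layer, so each $X_v$ in \eqref{eq:w} is binomial with parameters $M$ and $d/M$. For $1\le d\le\sqrt M$ and $0\le j\le r-1$, we have $\Prob(X_v\le j)=\Theta(d^je^{-d})$, with constants depending only on $r$. Since $\sum_{v\in S}(r-1-h_v)=\beta s$, there is a constant $c=c(r)$ such that
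\begin{equation}\label{eq:rate}
\Big|\frac1s\ln\mu_{s,b}(d)-\Big(g_{s,b}-d+\beta\ln\frac d{1+L}\Big)\Big|\le c .
\end{equation}
Choose $C=C(r)\ge4$ with $C\ge c+(r-1)\ln(r+C)+\ln(4r)$. For large $N$, all values of $d$ used below lie in $[1,\sqrt M]$.

At $d=g_{s,b}+C$ we have $d/(1+L)\le r+C$, so \eqref{eq:rate} gives $\mu_{s,b}(d)\le(4r)^{-s}$. By monotonicity, the same bound holds at $d=g_r+C$. For each $s$ there are at most $rs$ values of $b$. Thus
\[
\mu\Big(\frac{g_r+C}{2}\Big)\le\sum_{s\ge1}rs(4r)^{-s}\le\sum_{s\ge1}s4^{-s}<1,
\]
and $2t_r\le g_r+C$.

If $g_r\le2C$, then $2t_r\ge0\ge g_r-2C$. Otherwise, take a pair with $g_{s,b}=g_r$, and let $d=g_r-C$. Then $d\ge g_r/2\ge(1+L)/4$, and \eqref{eq:rate} gives
\[
\frac1s\ln\mu_{s,b}(d)\ge C-(r-1)\ln4-c>0 .
\]
Hence $\mu(d/2)>1$, and $2t_r\ge g_r-C$.
\end{IEEEproof}

\end{document}
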